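# Tight Approximability of Minimum-Time Scheduling with Multi-Level Cardinality-Based Rate Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of emptying the queues of $N$ wireless links in minimum time, when the rates are supplied by an oracle and never increase as more links are activated. The problem is known to be polynomially solvable for a fixed number of clusters of interchangeable links. We allow any number of clusters, themselves interchangeable within a fixed number of types, and iterate this structure over $h$ levels. For two levels we give a polynomial-time approximation scheme, and show that ratio $1+\varepsilon$ requires $N^{\Omega(1/\varepsilon)}$ rate queries. For every fixed $h\ge3$, the best ratio attainable in polynomial time is $\Theta(\log^{h-2}N)$.

We then prove a converse for arbitrary symmetry groups. Ratio $2^{(\log N)^{o(1)}}$ is attainable with polynomially many queries if and only if the links split into $2^{(\log N)^{o(1)}}$ such networks of $(\log N)^{o(1)}$ levels. Finally, for groups with boundedly many orbits, no fixed link, and nested blocks that differ polynomially in size, we classify the problem into five approximability classes. All lower bounds are unconditional bounds on rate queries.

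**Index Terms:** approximation, interference, query complexity, scheduling, symmetry, wireless networks.

## I. Introduction

When wireless links share a channel, emptying their queues as early as possible requires choosing the sets of links to activate together and a duration for each set. This is the minimum-time scheduling problem (MTSP). He, Angelakis, Ephremides and Yuan [1] identified a tractable class with *multi-cluster cardinality-based rates* (MCCR). There the links form $K$ clusters, and the rate of a link depends only on its cluster and on the number of active links in each cluster. The resulting linear program (LP) has size $O(N^K)$.

The following scenario shows the limit of that bound. A network has many cells, and all users of a cell reach their base station with power $P$. The power leaking from cell $j$ into another cell is scaled by a shadowing factor $\xi_j$, and these factors are independent and identically distributed. If $k_j$ users are active in cell $j$ and the noise power is $\sigma$, an active user of cell $c$ has ergodic rate

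$$\mathbb E\,\log\Big(1+\frac{P}{\sigma+(k_c-1)P+\sum_{j\ne c}\xi_jk_jP}\Big).$$

Every cell is a cluster, so $K$ is large. The network has a second level of symmetry, since the rate depends only on $k_c$ and on the multiset of the other counts. Even so, $n$ cells of $n$ users have $\binom{2n}{n}$ different activation profiles.

We determine how well networks with such nested symmetry can be scheduled, and whether other kinds of symmetry help.

### A. Related Work

Hajek and Sasaki [3] solved MTSP in polynomial time when the activation sets are the matchings of a graph. Angelakis et al. [2] proved NP-hardness for continuous rate functions and treated a single cluster. The closest work is [1], whose generic rate model we adopt. The same cluster symmetry appears in queueing theory [6]. Another line of research obtains approximations from the geometry of path loss [4], [5]. We assume neither a geometry nor a rate formula.

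For Boolean functions, Clote and Kranakis [7] and Babai, Beals and Takácsi-Nagy [8] related the complexity of functions with a given symmetry group to the number of its orbits on subsets. This number is the number of profiles in our setting. Our results show that it does not govern approximate scheduling.

Several of our tools have well-known origins. The grouping in Theorem 1 is in the spirit of bin packing [9], and the pruning in Theorem 2 is Bourgain's dyadic regularization of trees (see [10]). Embedding trees by repeated matching goes back to [11]. Hiding a random set in an oracle is a standard source of lower bounds, as in [12]. The commutator argument in Lemma 5 is classical [16].

### B. Contributions and Organization

For monotone rates given by an oracle, and a fixed number of types, we establish the following picture.

| Levels | Achievable in polynomial time | Lower bound |
|---|---|---|
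| $1$ | exact optimum [1] | |
| $2$ | ratio $1+\varepsilon$, in time $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ | $N^{\Omega(1/\varepsilon)}$ queries |
| fixed $h\ge3$ | ratio $O(\log^{h-2}N)$ | ratio $\Omega(\log^{h-2}N)$ with polynomially many queries |

Section II presents the model, and Section III proves these bounds. Section IV shows that every symmetry group that permits a good approximation decomposes the network into multi-level networks, with a quasi-polynomial loss in the ratio. Section V gives a sharp classification for groups with boundedly many orbits and polynomially separated block sizes. Section VI concludes.

## II. System Model

### A. Minimum-Time Scheduling Problem

Link $i$ has demand $d_i\ge0$. When a set $S$ of links is activated, link $i\in S$ is served at rate $r_i(S)\ge0$. We put $r_i(S)=0$ for $i\notin S$ and assume $r_i(\{i\})>0$. Throughout, rates are *monotone*:

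$$r_i(S')\ge r_i(S)\qquad\text{for } i\in S'\subseteq S.$$

The optimal schedule length is

$$T^*=\min\Big\{\sum_S t_S:\ \sum_S r_i(S)\,t_S\ge d_i\ \text{ for all } i,\quad t\ge0\Big\}.\tag{1}$$

By monotonicity, a link can be switched off once its queue is empty, so equality constraints give the same optimum. The dual maximizes $\pi\cdot d$ over $\pi\ge0$, subject to $\sum_i\pi_ir_i(S)\le1$ for all $S$.

A *query* returns the rate vector of one set. Rates and demands are rational, and their bit lengths count toward the input size. We require an algorithm to query every set in its output. It has *ratio* $\rho$ if it returns a feasible schedule of length at most $\rho T^*$, with probability at least $2/3$ if it is randomized. Our algorithms are deterministic, while our lower bounds allow randomization and unlimited computation. Logarithms are to base 2.

### B. Multi-Level Cardinality-Based Rates

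Let the links be the leaves of a rooted tree whose nodes may be colored. A set $S$ spans the subtree formed by the paths from the root to its links. The *shape* of $S$ is the isomorphism class of this subtree, with root and colors preserved. Rates are *cardinality-based* on the tree if

$$r_{f(i)}(S')=r_i(S)\tag{2}$$

for every isomorphism $f$ from the subtree of $S$ to that of $S'$, and every $i\in S$.

An *$h$-level network with $K$ types* has such rates on the following tree. The root has at most $K$ children, of distinct colors. Each of them heads an uncolored tree with all leaves at depth $h$. The numbers of children in these trees are arbitrary.

For $h=1$ this is MCCR. For $h=2$, each type consists of any number of clusters of any sizes. When $h=2$, we also let each cluster contain *special* links, with distinct colors from a palette of size $K$. The other links are *ordinary*.

### C. Symmetry Groups

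Let $\Gamma$ be a group of permutations of the links. Rates are *$\Gamma$-invariant* if $r_{g(i)}(gS)=r_i(S)$ for all $g\in\Gamma$. An *algorithm for $\Gamma$* must handle all demands and all monotone $\Gamma$-invariant rates.

A *block* is a part of a $\Gamma$-invariant partition of an orbit. For each orbit $O$, fix a maximal chain of such partitions, from $\{O\}$ down to the singletons. This chain is the *block tree* of $O$, and its length is the *height* of $O$. Nodes of equal depth have equally many children, and the stabilizer of a node acts primitively on its children.

Besides textbook facts [16], we use two results.

- **Maróti's bound [14].** A primitive group of degree $a$ that does not contain the alternating group $\mathrm{Alt}(a)$ has order less than $50a^{\sqrt a}$.
- **Scott's lemma [15].** Suppose a subgroup of a direct product of nonabelian finite simple groups projects onto every factor. Then the factors are uniquely partitioned into classes so that the subgroup is a direct product of diagonal subgroups, one per class. Each diagonal projects isomorphically onto every factor in its class.

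The main notation is as follows.

| Notation | Description |
|---|---|
| $N$, $K$, $h$ | Numbers of links, types and levels |
| $\rho$, $Q$ | Ratio and number of queries of an algorithm |
| $\lambda$ | $\log(10Q)$ |
| $\Lambda$ | $\rho\log(10QN)$ |
| $\lVert v\rVert$ | Maximum norm of a vector $v$ |

## III. Complexity Consideration

### A. Approximation Algorithms

Both algorithms solve (1) over a short list of shapes.

**Lemma 1.** *Let $\mathcal T$ be a list of shapes, and let (2) hold for sets with these shapes. Suppose every set $S$ has a random subset $S'$, with shape in $\mathcal T$, that contains each $i\in S$ with probability at least $1/\rho$. Then ratio $\rho$ is attainable in time polynomial in $|\mathcal T|$ and the input size.*

*Proof:* In an optimal schedule, divide the time of each $S$ according to the distribution of $S'$. Monotonicity gives $\mathbb E\,r_i(S')\ge r_i(S)/\rho$. Hence (1), restricted to the listed shapes, has optimum at most $\rho T^*$.

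The ellipsoid method [13] solves this restricted LP if we can separate over its dual. It therefore suffices to maximize $\sum_i\pi_ir_i(S)$ over the sets of one shape. These sets are the images of the embeddings of the shape into the network tree. By (2), one query gives the rate of every leaf of the shape.

For a node $u$ of the shape and a node $v$ of the network, let $V(u,v)$ be the best value of an embedding of the subtree of $u$ that sends $u$ to $v$, or $-\infty$ if none exists. For two leaves of the same color, it is $\pi_v$ times the rate of $u$. For inner nodes of the same color, it is the value of a maximum-weight assignment of the children of $u$ to distinct children of $v$. All values can thus be computed from the bottom up. With $\pi=0$, the same procedure finds a set to query, or shows that the shape does not occur. ∎

In a two-level network, rounding each cluster size and each multiplicity separately would leave $N^{\Theta(\log\log N)}$ shapes for fixed accuracy. To get a polynomial list, we remove a few large clusters and reuse them, partly activated, to round the multiplicities of smaller sizes *upward*.

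**Theorem 1.** *For two-level networks with fixed $K$, and $0<\varepsilon\le1$, ratio $1+\varepsilon$ is attainable in time $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input size.*

*Proof:* Let $E=\lceil4/\varepsilon\rceil$ and fix $S$. Classify the clusters that meet $S$ by their type and the colors of their active special links. There are at most $K2^K$ classes. We treat them separately and take the product of the resulting lists. The *size* of a cluster is its number of active ordinary links.

*Step 1.* Let $D$ be the set of integers in $[0,N]$ of the form $m2^e$ with integers $0\le m<2E$ and $e\ge0$. Then $|D|=O(E\log N)$. Round each size down to $D$ by keeping a uniformly random subset of the active ordinary links. Each link survives with probability at least $1-1/E$.

*Step 2.* Sort the clusters by nonincreasing size. Switch off every $E$th cluster, starting at a uniformly random position in $\{1,\dots,E\}$. Each link survives both steps with probability at least $(1-1/E)^2\ge1/(1+\varepsilon)$.

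*Step 3.* For $x\in D$, let $c_x$ count the clusters of size at least $x$ after Step 1. Let band $j\ge0$ consist of those $x$ with $2^j\le c_x<2^{j+1}$. If it has $k_j>0$ members, put

$$u_j=1+\Big\lfloor\frac{2^j}{2Ek_j}\Big\rfloor .$$

Go through the sizes in decreasing order. For $x$ in band $j$, round the number of active clusters of size $x$ up to a multiple of $u_j$. To do so, take switched-off clusters that had size at least $x$, and restore their special links and $x$ of their ordinary links, all within $S$.

Enough clusters are available. The number needed up to and including size $x$ is an integer that is at most

$$\sum_{j'\le j}k_{j'}(u_{j'}-1)\le\sum_{j'\le j}\frac{2^{j'}}{2E}<\frac{c_x}{E},$$

and Step 2 switched off at least $\lfloor c_x/E\rfloor$ of the first $c_x$ clusters. Step 3 only restores links, so the survival bound is preserved.

We now count the outcomes. The bands are consecutive intervals of $D$, so there are $2^{O(|D|+\log N)}$ choices for them, and they determine the $u_j$. Before Step 3, fewer than $2^{j+1}$ clusters have their size in band $j$. The final multiplicities in that band, divided by $u_j$, are therefore integers with sum at most

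$$2^{j+1}/u_j+k_j\le(4E+1)k_j.$$

Over all bands there are at most $\binom{(4E+2)|D|}{|D|}=N^{O(E\log E)}$ such vectors. We list all these choices, discard shapes with more than $N$ leaves, and apply Lemma 1. ∎

**Theorem 2.** *For $h$-level networks with fixed $K$ and $2\le h\le\log N$, ratio $2(2\log N+2)^{h-2}$ is attainable in polynomial time.*

*Proof:* Prune the subtree of $S$ at heights $j=1,\dots,h-2$ in turn, where leaves have height $0$. At height $j$, choose $x_j$ uniformly from $\{0,\dots,\lfloor\log N\rfloor\}$. A node whose number of surviving children lies in $[2^{x_j},2^{x_j+1})$ keeps $2^{x_j}$ of them, chosen uniformly. Every other node of that height is deleted with its subtree. Conditionally on the past, a surviving link survives this step with probability at least $1/(2\log N+2)$.

All surviving nodes of height $h-2$ now head isomorphic subtrees. Regard them as links, and apply the three steps of Theorem 1 with $\varepsilon=1$. The final shape is determined by a two-level shape from that list and by $(x_1,\dots,x_{h-2})$. Unless it is empty, $\sum_jx_j\le\log N$, which leaves at most $2^{h+\log N}\le N^2$ sequences. Lemma 1 completes the proof. ∎

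### B. Lower Bounds

The lower bounds hide a random family of good activation sets. Write $\pi(S)=\sum_{i\in S}\pi_i$.

**Lemma 2.** *Let an algorithm for $\Gamma$ have ratio $\rho$ and use $Q$ queries. Fix demands $d$, weights $\pi\ge0$ and $\beta\ge\max_i\pi_i$. Let $\mathcal F$ be a random family of sets, always $\Gamma$-invariant and closed under subsets, such that*

1. *every $S$ with $\pi(S)>\beta$ lies in $\mathcal F$ with probability at most $2^{-\lambda}$;*
2. *with probability at least $1/2$, the sets of $\mathcal F$ can serve $d$ at unit rates in time $T_0$.*

*Then $\rho\ge\pi\cdot d/(\beta T_0)$.*

*Proof:* Let $\mathcal B$ consist of the sets of size at most one and the sets that lie in $\mathcal F$ with probability above $2^{-\lambda}$. Give all active links rate 1 on the sets of $\mathcal B\cup\mathcal F$, and rate 0 on other sets. These rates are monotone and invariant.

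Fix the algorithm's random choices, and consider its run when only $\mathcal B$ has positive rates. With probability at least $1-Q2^{-\lambda}=9/10$, none of these queries lies in $\mathcal F\setminus\mathcal B$. The true run is then the same, so its output serves demand only through $\mathcal B$. If feasible, it has length at least $\pi\cdot d/\beta$.

Since $1/10+1/3+1/2<1$, this event, the success of the algorithm, and $T^*\le T_0$ occur together with positive probability. ∎

We mostly use the following special case. Let $W$ be a random subset of an orbit $O$. Say that $S$ *fits* if $gS\subseteq W$ for some $g\in\Gamma$. Suppose $|W|\ge w$ with probability at least $1/2$, and every set of size above $\beta\ge1$ fits with probability at most $2^{-\lambda}$. Then

$$\rho\ge w/\beta .\tag{3}$$

Indeed, take $d=\pi=\mathbf 1_O$ and let $\mathcal F$ be the sets that fit. Uniform time sharing among the images of $W$ serves $d$ in time $|O|/|W|$.

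**Theorem 3.** *Fix $h\ge2$ and $\delta>0$. Suppose $\Gamma$ preserves a tree of height $h$ whose leaves form an orbit and whose inner nodes have at least $N^\delta$ children each. For large $N$, every algorithm for $\Gamma$ satisfies the following.*

*(a) $\rho=\Omega\big(\log^{h-1}N/\log(10Q)\big)$.*

*(b) If $h=2$ and $\rho\le1+\varepsilon$ for a fixed $\varepsilon\le1/10$, then $Q\ge N^{\Omega(\delta/\varepsilon)}$.*

*Proof:* (a) Put $\ell=\lfloor\delta\log N/(2h)\rfloor$, $M=2^{h\ell}$ and

$$Z=\{z\in\mathbb Z^{h-1}:(j-1)\ell<z_j\le j\ell\ \text{ for all } j\}.$$

For each $z\in Z$, choose a set $W_z$ of $M$ links with exactly $2^{z_j}$ links below every height-$j$ node that it meets, for $1\le j<h$. Use different children of the root for different $z$. This needs at most $2^{2h\ell}\le N^\delta$ children at any node.

We delete from $Z$ random holes of all radii. Let

$$\tau(r)=\sum_{v\in\mathbb Z^{h-1},\ \lVert v\rVert\ge r}2^{-\lVert v\rVert},\qquad c=\Big(4\sum_{v\in\mathbb Z^{h-1}}\tau(\lVert v\rVert)\Big)^{-1}>0 .$$

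For $y\in\mathbb Z^{h-1}$, take independent integers $R_y\ge0$ with $\Pr[R_y\ge r]=c\,\tau(r-1)$ for $r\ge1$. Define

$$A=\{z\in Z:\lVert z-y\rVert\ge R_y\text{ for all }y\},\qquad W=\bigcup_{z\in A}W_z.$$

A union bound gives $\Pr[z\notin A]\le1/4$. By Markov's inequality, $|W|\ge M\ell^{h-1}/2$ with probability at least $1/2$.

Fix a subset $S$ of the orbit. Give each $i\in S$ the label $y$ with $y_j=\lceil\log n_j\rceil$, where $n_j$ counts the links of $S$ below the height-$j$ ancestor of $i$. Let $Mu(y)$ be the number of links with label $y$.

Suppose $gS\subseteq W$. If a link with label $y$ lands in $W_z$, then $y_j\le z_j$ for all $j$. The set $W_z$ meets $M2^{-z_j}$ nodes of height $j$, and each receives at most $2^{y_j}$ links with this label. So at most $M2^{-\lVert y-z\rVert}$ such links land in $W_z$. Summing over $z\in A$ gives

$$u(y)\le\tau(R_y)\qquad\text{for every }y.\tag{4}$$

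For one $y$, event (4) has probability at most $e^{-cu(y)}$. This is clear if $u(y)=0$ or $u(y)>\tau(0)$. Otherwise let $r\ge1$ be least with $\tau(r)<u(y)$. Then (4) fails with probability $c\,\tau(r-1)\ge c\,u(y)$.

By independence, $S$ fits with probability at most $e^{-c|S|/M}$. Applying (3) with $\beta=M\lambda/c$ gives $\rho\ge c\,\ell^{h-1}/(2\lambda)$.

(b) Put $E=\lfloor1/(10\varepsilon)\rfloor$, $\ell=\lfloor(\delta/2)\log N\rfloor$, $k=E\ell$ and $M=2^\ell$. Represent a set by the Young diagram of its sorted cluster counts. For $0\le j<\ell$ and $0\le i<E$, take $2^{\ell-j}$ rows of length $(E+i)2^j$. This base diagram has area $B\le2EkM$.

Independently with probability $1/2$ for each pair $(i,j)$, lengthen its rows by $2^j$. The rows stay sorted, and each choice adds one of $k$ disjoint rectangles of area $M$. For large $N$, the result is the diagram of a set $W$.

The diagram of a set that fits is contained in that of $W$. If its size exceeds $B+\lambda M$, it therefore requires more than $\lambda$ specified rectangles. By (3),

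$$\rho\ge\frac{B+kM/2}{B+\lambda M}.$$

If $\lambda\le k/4$, this is at least $1+1/(8E+1)>1+\varepsilon$. Hence $\lambda>E\ell/4$. ∎

**Remark 1.** Take a complete $n$-ary tree with $N=n^h$ leaves and its full automorphism group. The invariant rates are exactly the cardinality-based rates. Thus, for fixed $h\ge3$, the optimal polynomial-time ratio for $h$-level networks is $\Theta(\log^{h-2}N)$. For $h=2$, the exponent in Theorem 1 is optimal up to a factor $O(\log(2/\varepsilon))$.

## IV. Conditions for Problem Decomposition

We now let $\Gamma$ be arbitrary. We show that a good algorithm for $\Gamma$ can exist only if the network decomposes into multi-level networks.

A *sibling class* in a tree consists of all children of one node that have a given color, or that have no color. A group of automorphisms is *full* if, for every $j$, the subgroup fixing all depth-$j$ nodes induces every product of even permutations of the sibling classes at depth $j+1$.

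Fullness gives (2), apart from a question of parity. Given $i\in S$, the *trace* of a node is the shape of the part of $S$ below it, with $i$ marked. The trace may be empty.

**Lemma 3.** *Let the rates be invariant under a full group. If every sibling class of size above one contains two nodes with equal traces, then (2) holds for the pair $(i,S)$.*

*Proof:* We move $(i,S)$ to $(f(i),S')$ from the top down. Suppose the two pairs have equal traces at every node of depth $j$, as they do at the root. In each sibling class at depth $j+1$, some permutation matches the traces. It can be made even by exchanging two nodes with equal traces. By fullness, one group element realizes all these permutations. After the last level, the pairs coincide. ∎

The next lemma lists what a good algorithm forces on the group.

**Lemma 4.** *Let an algorithm for $\Gamma$ have ratio $\rho$ and use $Q$ queries.*

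*(a) $\Gamma$ has at most $4\Lambda$ orbits.*

*(b) Every orbit has height $O(\log\Lambda)$.*

*(c) Suppose the nodes at some depth of a block tree have $a>256\Lambda^2$ children each. Then these nodes have a $\Gamma$-invariant partition into classes of size at most $4\Lambda$ with the following property. For any nodes in distinct classes, the subgroup fixing all nodes of that depth induces every product of even permutations of their children.*

*Proof:* Random subsets in this proof contain each element independently with probability $1/2$.

(a) Give unit demand and weight to one link in each orbit. Choose a random subset of the orbits. Let $\mathcal F$ consist of the subsets of their union and the subsets of its complement. Lemma 2 applies with $T_0=2$ and $\beta=\lambda+1$. The number of orbits is thus at most $2\rho(\lambda+1)\le4\Lambda$.

(b) Let the height be $h$, and put $k=\lfloor h/4\rfloor$, which we may assume to be large. A greedy choice gives $n=\lfloor2^{k/8}\rfloor$ subsets $I$ of $\{1,\dots,2k\}$, each of size $k$, with $|I\setminus I'|\ge k/8$ for distinct $I,I'$.

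For each $I$, choose below its own node of height $2k$ a subtree with two children at the heights in $I$ and one child at the other heights. Each of these patterns has $2^k$ leaves. A tree that embeds in two patterns has at most $2^{|I\cap I'|}\le2^k/n$ leaves. Let $W$ be the leaves of a random subset of the patterns.

A set that fits meets at most $n$ nodes of height $2k$. Its pieces of size at most $2^k/n$ below these nodes total at most $2^k$ links. Each larger piece requires one specified pattern, and different pieces require different patterns. So (3) applies with $w=n2^{k-1}$ and $\beta=(\lambda+1)2^k$. It gives $n\le4\Lambda$.

(c) Let $O$ be the orbit and $b$ the number of nodes at this depth. Let $P$ be the primitive group induced on the children of one such node $v$.

Suppose $P$ does not contain $\mathrm{Alt}(a)$. For each node $u$, fix $g_u\in\Gamma$ sending $v$ to $u$. Take a random subset $A$ of the children of $v$, and let $W$ be the links below $\bigcup_ug_uA$. Put $t=\log|P|+\lambda$.

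A subset of $O$ of size above $|O|t/a$ meets more than $t$ children of some node $u$. If it fits, these children are mapped into $A$ by one of the $|P|$ bijections that $\Gamma$ induces from the children of $u$ to those of $v$. This has probability at most $2^{-\lambda}$. By (3) and Maróti's bound, $a\le2\rho t\le16\Lambda\sqrt a$, a contradiction.

Hence $P\supseteq\mathrm{Alt}(a)$. Let $G$ be the group induced on all $ab$ children, and now let $W$ be the links below a random subset of them. A union bound over $G$, together with (3), gives

$$ab\le2\rho(\log|G|+\lambda).\tag{5}$$

Let $G_0\le G$ fix all $b$ nodes. If $G_0$ were trivial, then $|G|\le b!$, and (5) would give $a\le2\Lambda$. So at every node, $G_0$ induces a nontrivial normal subgroup of the local group, and therefore contains $\mathrm{Alt}(a)$ in its projection.

The subgroup $G_0\cap\mathrm{Alt}(a)^b$ contains the commutator subgroup of $G_0$, so it projects onto each factor. Scott's lemma gives the required classes. They are $\Gamma$-invariant by uniqueness, and so have a common size $s$. Now $|G|\le b!\,2^b(a!)^{b/s}$, and (5) gives $1\le4\Lambda/a+2\Lambda/s$. Thus $s\le4\Lambda$. ∎

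Levels with few children may behave arbitrarily. We remove such a level by keeping one child of each node, and must do so without destroying the symmetry above it.

**Lemma 5.** *Let a group $G$ act on an uncolored tree with all leaves at depth $j+1$. Suppose each depth-$j$ node has $a\ge2$ children and each higher node has at least $8a$. If $G$ is full on the tree cut at depth $j$, one child of each depth-$j$ node can be chosen so that the stabilizer of the chosen set is still full on the cut tree.*

*Proof:* Choose a prime $p$ with $2a<p<4a$, and fix a node $v$ of depth less than $j$.

*Localizing a cycle.* Let $\gamma$ be a cycle on a set $U$ of $p$ children of $v$. By fullness, some $g\in G$ induces $\gamma$ and fixes all other nodes at the depth of $U$.

Suppose $g$ fixes all nodes of depth $t<j$ outside the subtrees of $U$. Then $g^2$ permutes the children of each such node evenly. By fullness, we can cancel these permutations with an element that fixes every depth-$t$ node. Repeat this down to depth $j$, and then raise the result to the power $a!$. It now fixes every leaf that is not below $U$. It induces $\gamma^e$ with $e$ coprime to $p$, so a further power induces $\gamma$.

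The $p$-cycles generate the alternating group on any set of at least $p$ points. Hence every even permutation of a set $U$ of at least $p$ children is induced by an element that moves only leaves below $U$.

*Permuting subtrees rigidly.* Number the children of $v$. Take two such sets $U,U'$ with $U\cap U'=\{1\}$, and corresponding elements $g,g'$ that send child 1 to children 2 and 3, respectively. For each leaf $x$ below child 1, the commutator $\sigma=gg'g^{-1}g'^{-1}$ acts as

$$x\mapsto gx\mapsto g'x\mapsto x.$$

It fixes all other leaves.

For each $m>3$, conjugate $\sigma$ by an element that sends child 3 to child $m$ and fixes the leaves below children 1 and 2. All the resulting 3-cycles of subtrees share the bijection $x\mapsto gx$. Together with $\sigma$, they generate a copy $A_v$ of the alternating group on the children of $v$. This group moves only leaves below $v$. An element of $A_v$ that fixes a child fixes every leaf below that child.

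*Choosing the leaves.* From the bottom up, we construct a choice $X_v$ below each node $v$, and a subgroup $H_v$ that preserves $X_v$, moves only leaves below $v$, and is full on the cut subtree of $v$. At depth $j$, choose any child and the trivial group.

At a higher node $v$ with first child $u$, let $X_v$ be the union of the $A_v$-images of $X_u$, and let $H_v=\langle A_v,H_u\rangle$. By rigidity, $X_v$ consists of one copy of $X_u$ below each child, so $H_v$ preserves it. Fullness follows from $A_v$ at the top, and from the disjointly supported conjugates of $H_u$ below. The choice at the root proves the lemma. ∎

**Theorem 4.** *Let $\Gamma$ be any permutation group on $N\ge2$ links that has an algorithm with ratio $\rho$ and $Q$ queries. Then the links can be partitioned into $\Lambda^{O(\log\Lambda)}$ parts, each with a tree of $O(\log\Lambda)$ levels, such that all $\Gamma$-invariant rates are cardinality-based on every part operating alone. Given this partition and its trees, ratio $\Lambda^{O(\log\Lambda)}$ is attainable in polynomial time.*

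*Proof:* Fix an orbit $O$ of height $h$, and put $\theta_j=256\Lambda^28^{h-j}$. By Lemma 4(b), every $\theta_j$ is $\Lambda^{O(1)}$.

We choose sets $Y_j$ of depth-$j$ nodes, starting with the root. We maintain the following property. After levels with one child per node are contracted, the tree spanned by $Y_j$ has more than $\theta_j$ children at each inner node, and the stabilizer of $Y_j$ is full on it. Let the nodes of depth $j$ have $a$ children.

If $a\le\theta_{j+1}$, choose $Y_{j+1}$ by Lemma 5. The lemma applies because $\theta_j\ge8a$.

If $a>\theta_{j+1}$, let $Y_{j+1}$ be all children of $Y_j$. Fullness follows from Lemma 4(c), provided that distinct $y,y'\in Y_j$ lie in distinct classes. To check this, consider their lowest common ancestor. By fullness, we can fix its branch toward $y$ and send its branch toward $y'$ to any other branch. We can then return the image of $y$ to $y$ using the deeper levels. So the stabilizer of $y$ gives $y'$ more than $\theta_j-1>4\Lambda$ images. If $y'$ were in the class of $y$, all these images would be too, which is impossible.

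The final set $Y_h$ has at least $|O|/\prod_{j=1}^h\theta_j$ links. Delete two children, with their subtrees, at every inner node of its contracted tree. The remaining set $Y$ has size at least $|O|\Lambda^{-O(\log\Lambda)}$. For every subset of $Y$, the deleted children have empty traces. Lemma 3 therefore shows that the rates are cardinality-based on $Y$.

The same holds for every subset of every image of $Y$. With positive probability, $O((|O|/|Y|)\log N)$ random images of $Y$ cover $O$. Remove the overlaps, and repeat for each of the at most $4\Lambda$ orbits. Since $\log N\le\Lambda$, this gives the claimed partition.

Finally, schedule the parts one after another. By monotonicity, each has optimum at most $T^*$. Theorem 2 approximates it within $\Lambda^{O(\log\Lambda)}$, and parts with at most one level are solved exactly. ∎

**Remark 2.** Theorems 2 and 4 give a characterization for every family of symmetry groups. Ratio $2^{(\log N)^{o(1)}}$ is attainable with polynomially many queries if and only if the links can be partitioned into $2^{(\log N)^{o(1)}}$ parts on which all invariant rates are cardinality-based with $(\log N)^{o(1)}$ levels.

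## V. Application of the Multi-Level Model: A Classification

Theorem 4 loses accuracy at levels with few children. When there are none, the answer is sharp.

Fix $K$ and $\delta>0$. Call $\Gamma$ *coarse* if it has at most $K$ orbits, fixes no link, and any two blocks $B\subsetneq B'$ satisfy $|B'|\ge N^\delta|B|$. Singletons and whole orbits count as blocks, so all heights are at most $1/\delta$. For large $N$, the group of an MCCR network with $K$ clusters of at least $N^\delta$ links is an example.

The *top nodes* of an orbit are the children of the root of its block tree. Two orbits are *linked* if some bijection between their top nodes commutes with $\Gamma$. For instance, interchangeable cells that each contain two distinguishable rings of users give two linked orbits of height two. This already rules out an approximation scheme.

**Lemma 6.** *If a coarse group has two linked orbits of height two, then ratio $1.4$ requires $N^{\Omega(\log N)}$ queries.*

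*Proof:* Call each matched pair of top nodes a *cell*, and call its two nodes *rings*. Put $\ell=\lfloor\delta\log N/16\rfloor$ and $Z=\{8,16,\dots,8\ell\}^2$. Label $\mu_z=2^{16\ell-z_1-z_2}$ cells with each $z\in Z$. This uses at most $N^\delta$ cells.

In ring $m\in\{1,2\}$ of a cell labeled $z$, give $2^{z_m}$ links demand 1 and weight $1/(\mu_z2^{z_m})$. All other demands and weights are zero. Thus $\pi\cdot d=2|Z|$.

For $A\subseteq Z$, define $\mathcal F_A$ as follows. A set $S$ belongs to it if the cells where $S$ meets both rings can be assigned to labels $z\in A$, at most $\mu_z$ cells to label $z$, so that ring $m$ of a cell assigned to $z$ has at most $2^{z_m}$ active links. Take $A$ uniformly at random, and let $\mathcal F=\mathcal F_A\cup\mathcal F_{Z\setminus A}$.

Consider four phases of length $1/3$. In two of them, activate the demanded links in both rings of the cells labeled by $A$, and in first one and then the other ring of the remaining cells. In the other two, exchange $A$ with its complement. Every demanded link is active in three phases, so $T_0=4/3$.

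Now fix $S$. For a labeled cell, let $f_1,f_2$ be the fractions of the demanded links in its rings that lie in $S$. Let $e_z\le1$ be the average of $\min(f_1,f_2)$ over the cells labeled $z$. Then

$$\pi(S)\le|Z|+\sum_ze_z.$$

Suppose $S\in\mathcal F_A$. With $v=z-z'$, the cells labeled $z$ and assigned to $z'$ contribute to $e_z$ at most

$$\min(1,2^{v_1+v_2})\,\min(1,2^{-v_1},2^{-v_2})\le2^{-\lVert v\rVert}.$$

For $z\notin A$, it follows that $e_z\le\sum_{r\ge1}8r\,2^{-8r}<1/30$.

So $S\in\mathcal F$ requires the fixed set $\{z:e_z>1/30\}$ to lie entirely inside $A$ or entirely outside it. Lemma 2 applies with $\beta=\frac{31}{30}|Z|+\lambda+1$, and gives $\rho\ge3|Z|/(2\beta)$. Hence $\rho\le1.4$ forces $\lambda=\Omega(|Z|)=\Omega(\log^2N)$. ∎

**Theorem 5.** *Fix $K$ and $\delta$, and let $N$ be large. Let $\Gamma$ be a coarse group, given by generators, and let $H$ be the greatest height of an orbit. If $\Gamma$ is full on the block tree of every orbit, exactly one of the following holds for monotone $\Gamma$-invariant rates.*

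1. *$H=1$. The optimum is computable in polynomial time.*
2. *$H=2$, and no two orbits of height two are linked. There is a polynomial-time approximation scheme, and ratio $1+\varepsilon$ requires $N^{\Omega(1/\varepsilon)}$ queries.*
3. *$H=2$, and two orbits of height two are linked. Ratio $2K$ is attainable in polynomial time, but ratio $1.4$ is not.*
4. *$H\ge3$. The best polynomial-time ratio is $\Theta(\log^{H-2}N)$.*

*Otherwise:*

5. *Every algorithm satisfies $\rho\log(10QN)\ge N^{\delta/2}/16$, and the best polynomial-time ratio is $N^{\Theta(1)}$.*

*Proof:* The lower bounds in cases 2 and 4 follow from Theorem 3, and the one in case 3 is Lemma 6.

For case 5, suppose $256\Lambda^2<N^\delta$. Then Lemma 4(c) applies at every depth. The union of one of its classes is a block, and the class has at most $4\Lambda<N^\delta$ nodes. By coarseness, every class is a singleton. Thus $\Gamma$ is full on every block tree, a contradiction. For the upper bound, serving the links one at a time has ratio at most $N$.

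For the remaining upper bounds, we use the following observation. Suppose $\Gamma$ is full on a tree whose sibling classes have size one or at least $N^\delta$. For fixed $\varepsilon$, the shapes listed in Theorems 1 and 2 have $O(\log N)$ different traces in any sibling class. Every large class therefore repeats a trace. By Lemma 3, (2) holds for the listed shapes, which is all that Lemma 1 needs. The same is true of all shapes in an orbit of height one. Cases 3 and 4 follow by scheduling the orbits one after another.

In cases 1 and 2 we need a single tree for all orbits. Let $\Gamma_0$ consist of the elements that act evenly on the top nodes of every orbit. It contains the commutator subgroup of $\Gamma$, so it induces the alternating group on each set of top nodes. Scott's lemma partitions the orbits into classes.

For $m>6$, every automorphism of $\mathrm{Alt}(m)$ is induced by a permutation. The top nodes of two orbits in one class are therefore matched by a bijection that commutes with $\Gamma_0$. This bijection is unique, so it commutes with $\Gamma$, which normalizes $\Gamma_0$. Orbits in one class are thus linked, and each class contains at most one orbit of height two.

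Make each class a type, and merge matched top nodes into one cluster. Links from the orbit of height two are ordinary. Links from orbits of height one are special, and are colored by their orbit. By Scott's lemma, $\Gamma_0$ induces independent even permutations of the clusters of the different types.

It remains to check fullness within clusters. Let $\Gamma_1$ fix all top nodes. On an orbit of height two, with $b$ top nodes of size $a$, the group induced by $\Gamma$ has $\mathrm{Alt}(a)^b$ as a minimal normal subgroup. The group induced by $\Gamma_1$ either contains this subgroup or meets it trivially. The latter would give $\Gamma/\Gamma_1$ at least $b>K$ nonabelian composition factors, whereas it has at most $K$.

Now apply Scott's lemma to the elements of $\Gamma_1$ that act evenly inside every top node of the height-two orbits. By the previous paragraph, no resulting class contains two nodes of the same orbit. A class with nodes from two orbits would, through its $\Gamma$-images, link those orbits. So all classes are singletons, and $\Gamma$ is full on the combined tree.

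The observation above and Theorem 1 now give case 2. In case 1 there are at most $(N+1)^{K2^K}$ shapes, each with at most $2^K+1$ traces per sibling class. Lemmas 3 and 1, with $\rho=1$, give the exact optimum. Orbits, block trees and the matching bijections are computable in polynomial time from generators [17]. ∎

**Remark 3.** Case 1 is essentially the model of [1], with each link replaced by a bounded tuple of links. Among coarse symmetries, it is the only case that allows an exact polynomial-time solution.

## VI. Conclusions

For monotone rate oracles and a fixed number of types, we have determined the approximability of minimum-time scheduling at every fixed number of levels. Two levels admit an approximation scheme for any number of clusters, and each further level costs one logarithmic factor. For arbitrary symmetry groups, a decomposition into multi-level networks is necessary for good approximation, up to a quasi-polynomial loss. For coarse groups, the problem falls into one of five classes.

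Two limits remain. The lower bounds concern generic rates, and do not exclude better algorithms for a particular rate formula. Also, for groups that are not coarse, we have not determined the optimal ratio up to a constant. It is open whether the bound $\Lambda^{O(\log\Lambda)}$ in Theorem 4 can be made polynomial.
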